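\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{On the Uniqueness of the Value Function in a Mean Field Game with a Speed Limit and a Discontinuous Running Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a second order Mean Field Game (MFG) system in $\R^d$ with controls in a ball, a convex $C^1$ Lagrangian, and a nondecreasing running cost that jumps at certain density thresholds. Where the density stays at a threshold, the cost is an additional unknown. We show that the value function is nevertheless unique if $d\geq 2$, the terminal cost is continuous and nondecreasing in the density, and the dynamics and the thresholds do not depend on the position. This is proved for fixed thresholds when the players can steer in at least two directions. It is proved for time-dependent thresholds when the control matrix is invertible and top speed costs the same in all directions and more than rest. Uniqueness can fail for $d=1$, for position-dependent thresholds, and for nondifferentiable Lagrangians.
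\end{abstract}

\section{Introduction}

Mean Field Games go back to J.M. Lasry and P.L. Lions \cite{LL} and to M. Huang, R.P. Malham\'e and P.E. Caines \cite{HMC}. They describe the equilibria of a crowd in which every player responds to the density of the others. In a crowd model it is natural that the players have a top speed, and that the cost of congestion jumps when the density reaches a threshold. We ask whether the equilibrium cost of a player is well defined when both features are present.

A player chooses a control with values in $U_0=\{v\in\R^\ell;\ |v|\leq 1\}$, moves according to
$$dX(t)=f_0(t,X(t))u(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),$$
and minimizes
$$\mathbb{E}\Big[\int_0^T\big[L(t,X(t),u(t,X(t)))+\eta(t,X(t))\big]dt+\eta_0(X(T))\Big].$$
We call $\eta$ and $\eta_0$ the running and terminal \emph{prices}. Set $Q_T=(0,T)\times\R^d$, $(a_{ij})=\frac12\sigma\sigma^T$ and
$$H(t,x,q)=\max\{q\cdot v-L(t,x,v);\ v\in U_0\}.$$
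If $-p$ is the value function and $\rho$ is the density of the players, an equilibrium is a solution to
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
\partial_t\rho+\nabla\cdot(f_0u\rho)-\partial_{ij}(a_{ij}\rho)=0,\qquad u\in H_q(t,x,f_0^T\nabla p) & \mbox{in } Q_T,\vspace{2mm}\\
\partial_tp+a_{ij}\partial_{ij}p+H(t,x,f_0^T\nabla p)=\eta\in G_r(t,x,\rho) & \mbox{in } Q_T,\vspace{2mm}\\
\rho(0)=\rho_0,\qquad -p(T)=\eta_0\in G^0_r(x,\rho(T)) & \mbox{in } \R^d.
\end{array}\right.
\end{equation}
Here $G$ and $G^0$ are convex in their last variable, and $H_q$, $G_r$, $G^0_r$ are subdifferentials. A \emph{threshold} at $(t,x)$ is a number $r>0$ for which $G_r(t,x,r)$ has more than one element. System (\ref{MFG}) is the optimality system of the problem
$$\underset{|u|\leq1}{\text{Minimize}}\ \int_{Q_T}[L(t,x,u)\rho+G(t,x,\rho)]\,dx\,dt+\int_{\R^d}G^0(x,\rho(T,x))\,dx,\leqno({\bf P})$$
where $\rho$ solves the Fokker-Planck equation in (\ref{MFG}).

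\c{S}.-L. Ani\c{t}a \cite{A}, following an approach of \cite{LL} and of V. Barbu \cite{B}, used (P) to obtain a weak solution to (\ref{MFG}) without differentiability of $G$ and $G^0$. Theorem 4.1 of \cite{A} shows that $\rho$ is unique if $G$ is strictly convex. The uniqueness of $p$, however, is obtained there only for differentiable $G$ and $G^0$, that is, when there are no jumps.

The monotonicity method of \cite{LL} offers two ways to identify $p$. If the couplings are single valued, then $\rho$ determines the prices and hence $p$. The couplings are of this kind in \cite{P}, and also in \cite{OS}, where $H$ may be nondifferentiable. If $H$ is strictly convex, then $u$ determines $f_0^T\nabla p$. Neither way is available here. On the set where $\rho$ stays at a threshold, $\eta$ is only known to lie in an interval. Moreover, the speed limit makes $H$ affine on half-lines: a player who is already at top speed does not react to a stronger incentive. Prices that are not functions of the density also occur under hard density constraints; see \cite{MS}, \cite{CMS}. We know of no earlier uniqueness theorem for $p$ that allows both a multivalued running coupling and such a Hamiltonian.

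We prove the following for Lagrangians that are convex and $C^1$ in $u$, under the standing hypotheses of Section 2. Let $d\geq2$, let $a_{ij}$ and $f_0$ be independent of $x$, and let $G^0$ be differentiable. Then $p$ and $\eta$ are unique in each of two cases:
\begin{itemize}
\item $G=G(t,r)$ is convex, $f_0$ is invertible, and top speed costs the same in all directions and more than rest (Theorem 4.1). No regularity of $G$ in time is needed.
\item $G=G(r)$ is convex and $f_0$ has rank at least two (Theorem 4.2).
\end{itemize}
In both cases one may add to $G$ a term depending on $(t,x,r)$ that is convex and differentiable in $r$. For $d=1$ the conclusion is false: a single density may correspond to an infinite dimensional family of value functions. If $G^0$ is not differentiable, we prove only that the terminal price determines $p$.

The reason is geometric. Two value functions can have different gradients only where the crowd moves at top speed. Under the assumptions of the first case on invertibility and top speed, but with arbitrary dependence on $x$, we show that nonuniqueness requires uncountably many compact hypersurfaces which the crowd crosses at top speed and at a threshold density (Theorem 3.1). For data independent of $x$, conservation of mass gives them constant mean curvature. By Alexandrov's theorem \cite{Al} they are spheres, and there is no room for so many disjoint spheres with the required radii.

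Two ideas are borrowed. The first is to use the fact that two minimizers share a direction field, and therefore level sets. It comes from least gradient problems; see \cite{NTT}, and \cite{SWZ} for uniqueness through minimal level sets. The second is the contact set argument of Krylov \cite{K} and Tso \cite{T}, with an unbounded drift as in \cite{NU}.

Section 2 collects the properties of a pair of solutions. Section 3 produces the hypersurfaces, and Section 4 contains the uniqueness theorems and a stability result. Counterexamples and open questions are in Section 5.

\head{Conventions and notations.} Repeated indices are summed. We write
\begin{itemize}
\item $\partial_{ij}$ for $\partial^2/\partial x_i\partial x_j$, and $\nabla$, $D^2$ for the gradient and the Hessian in $x$;
\item $|X|$ for the operator norm of a matrix, and $X<0$ if $X$ is negative definite;
\item $\mathcal{W}$ for $L^2(0,T;H^1(\R^d))\cap W^{1,2}([0,T];H^{-1}(\R^d))$;
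\item $W^{2,1}_s$ for the space of functions $v$ with $v,\nabla v,D^2v,\partial_tv\in L^s$;
\item $B_R$ for the open ball of radius $R$ about $0$, and $S_t$ for the section of $S\subset Q_T$ at time $t$;
\item $c$, $C$ for positive constants that may change from line to line.
\end{itemize}

\section{Analysis of a pair of weak solutions}

The following hypotheses are in force in Sections 2--4.
\begin{itemize}
\item[\bf (H1)] $\rho_0\in L^2(\R^d)$ is a probability density.
\item[\bf (H2)] The matrix $(a_{ij})$ is symmetric and uniformly positive definite, $a_{ij}\in C_b^{1,3}([0,T]\times\R^d)$, and $f_0\in C^1_b([0,T]\times\R^d;\R^{d\times\ell})$.
\item[\bf (H3)] $L$ is bounded and measurable on $Q_T\times U_0$, and $L(t,x,\cdot)\in C^1(U_0)$ is convex. Its gradient $L_u$ is continuous on $Q_T\times U_0$, and $H(\cdot,\cdot,0)\in L^2(Q_T)$.
\item[\bf (H4)] $G:Q_T\times\R\to\R$ and $G^0:\R^d\times\R\to\R$ are convex in $r$ and measurable in the other variables. For every $R>0$, $G_r$ is bounded on $Q_T\times[0,R]$.
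\end{itemize}
The growth conditions of \cite{A} imply the last requirement in (H4). Typical Lagrangians are $L=0$ and $L=\frac12\omega(t,x)|u|^2+V(t,x)$, with $\omega>0$ bounded and continuous and $V\in L^2\cap L^\infty$.

\head{Definition 2.1.} A \emph{weak solution} to (\ref{MFG}) consists of $\rho,p\in\mathcal{W}$, a measurable $u:Q_T\to U_0$ and $\eta\in L^2(Q_T)$, such that the two equations hold in $L^2(0,T;H^{-1}(\R^d))$ and the other relations in (\ref{MFG}) hold almost everywhere.
\medskip

We use three classical facts. In the first two, $b$ is a bounded measurable vector field.
\begin{itemize}
\item[(F1)] The solution $\rho\in\mathcal{W}$ to $\partial_t\rho+\nabla\cdot(b\rho)=\partial_{ij}(a_{ij}\rho)$, $\rho(0)=\rho_0$, is positive and locally H\"older continuous on $(0,T]\times\R^d$. It is bounded on $[\tau,T]\times\R^d$ for each $\tau>0$. The bounds depend on $b$ only through $\|b\|_{L^\infty}$. See \cite{Ar}.
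\item[(F2)] Let $v,\nabla v\in L^2_{loc}$ and $\pm\partial_tv+a_{ij}\partial_{ij}v+b\cdot\nabla v=h$ weakly in an open set, with $h\in L^s_{loc}$ and $2\leq s<\infty$. Then $v\in W^{2,1}_{s,loc}$, with interior estimates in terms of $\|v\|_{L^2}+\|h\|_{L^s}$. If $s>d+2$, these estimates control local H\"older norms of $v$ and $\nabla v$. See \cite[Chapters II--IV]{LSU}.
\item[(F3)] A locally integrable weak partial derivative of a function vanishes almost everywhere on each level set of that function.
\end{itemize}

Fix two weak solutions $(u_k,\rho_k,p_k,\eta_k)$, $k=1,2$. Our aim is the estimate
\begin{equation}\label{goal}
\|p_1-p_2\|_{L^\infty(Q_T)}\leq\|p_1(T)-p_2(T)\|_{L^\infty(\R^d)}.
\end{equation}
We write $(u,\rho,p)$ for $(u_1,\rho_1,p_1)$, and $\psi$ for either of the functions $\pm(p_1-p_2)$. We also set
$$q_k=f_0^T\nabla p_k,\qquad b=f_0u,\qquad \A v=\partial_tv+a_{ij}\partial_{ij}v+b\cdot\nabla v.$$
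The first lemma records what the monotonicity method gives.

\head{Lemma 2.2.} {\it
(a) $u\in H_q(t,x,q_1)\cap H_q(t,x,q_2)$ a.e., and $\A\psi=\pm(\eta_1-\eta_2)$.

(b) At almost every point where $\eta_1\neq\eta_2$, the number $\rho(t,x)$ is a threshold. If $G^0$ is differentiable in $r$, then $\psi(T)=0$.

(c) $p_1,p_2\in W^{2,1}_{s,loc}(Q_T)$ for all $s<\infty$. The functions $\A p$ and $\A\psi$ are bounded on $(\tau,T)\times\R^d$ for each $\tau>0$.}

\pf Let $H_k=H(t,x,q_k)$ and $\eta_{0k}=-p_k(T)$. Integrating the time derivative of $\langle p_1-p_2,\rho_1-\rho_2\rangle_{L^2}$, as in \cite{LL} and \cite{A}, we obtain
\begin{align*}
0={}&\int_{\R^d}(\eta_{01}-\eta_{02})(\rho_1(T)-\rho_2(T))\,dx+\int_{Q_T}(\eta_1-\eta_2)(\rho_1-\rho_2)\,dx\,dt\\
&+\int_{Q_T}\rho_1\big[H_2-H_1-u_1\cdot(q_2-q_1)\big]dx\,dt\\
&+\int_{Q_T}\rho_2\big[H_1-H_2-u_2\cdot(q_1-q_2)\big]dx\,dt .
\end{align*}
By convexity all four integrands are nonnegative, so they vanish a.e. Since $\rho_1>0$, we get $H_2-H_1=u\cdot(q_2-q_1)$, which gives (a).

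Where $\eta_1\neq\eta_2$ we have $\rho_1=\rho_2$, so $G_r(t,x,\rho)$ contains two different numbers. The same argument applies at time $T$, and (b) follows.

Finally,
$$\partial_tp_k+a_{ij}\partial_{ij}p_k+f_0u_k\cdot\nabla p_k=\eta_k+L(t,x,u_k).$$
By (F1), (H3) and (H4), both terms on the right are bounded for $t\geq\tau$. Now (F2) gives (c). \done

In particular, $p_k$ and $\nabla p_k$ are continuous in $Q_T$. Put
$$\theta=f_0^T\nabla\psi,\qquad O=\{(t,x)\in Q_T;\ \theta(t,x)\neq0\}.$$
The set $O$ is open, and on it the players move at top speed.

\head{Lemma 2.3.} {\it After a modification on a null set, $u=\pm\theta/|\theta|$ in $O$, with a locally constant sign. At every point of $O$,
\begin{equation}\label{kkt}
q_k=L_u(t,x,u)+\mu_ku\quad\mbox{for some }\mu_k\geq0,\qquad k=1,2 .
\end{equation}
Moreover, $\nabla\cdot b\in L^s_{loc}(O)$ and $\rho\in W^{2,1}_{s,loc}(O)$ for all $s<\infty$. If $(a_{ij})$ does not depend on $x$, then}
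\begin{equation}\label{strong}
\partial_t\rho-a_{ij}\partial_{ij}\rho+b\cdot\nabla\rho=-\rho\,\nabla\cdot b\qquad\mbox{a.e. in }O.
\end{equation}

\pf Let $S(t,x)$ be the set of those $v\in U_0$ which maximize $q_k(t,x)\cdot v-L(t,x,v)$ for both $k=1$ and $k=2$. This set is convex. Since $q_k$ and $L(t,x,v)-L(t,x,0)$ are continuous, $S$ has a closed graph in $Q_T\times U_0$. By Lemma 2.2(a), $u\in S$ a.e. Hence $S$ is nonempty everywhere, by compactness of $U_0$.

Let $(t,x)\in O$ and $v\in S(t,x)$. Both vectors $q_k-L_u(t,x,v)$ belong to the normal cone to $U_0$ at $v$, and their difference is $\pm\theta\neq0$. Therefore $|v|=1$, both vectors are nonnegative multiples of $v$, and $v=\pm\theta/|\theta|$. Being convex, $S(t,x)$ is a single point. By the closed graph property this point depends continuously on $(t,x)\in O$, so the sign is locally constant.

Lemma 2.2(c) now shows that the spatial derivatives of $b$ belong to $L^s_{loc}(O)$. In $O$ the Fokker-Planck equation becomes
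$$\partial_t\rho-a_{ij}\partial_{ij}\rho+(b_i-2\partial_ja_{ij})\partial_i\rho=(\partial_{ij}a_{ij}-\nabla\cdot b)\rho .$$
The remaining assertions follow from (F1) and (F2). \done

The next lemma is a maximum principle. It needs information about $\psi$ only where $D^2\psi$ is negative definite.

\head{Lemma 2.4.} {\it Suppose that (\ref{goal}) fails. Then the sign of $\psi$ and numbers $m>0$, $0<t_1<t_2<T$ can be chosen so that the set
$$K=\{(t,x)\in[t_1,t_2]\times\R^d;\ \psi(t,x)\geq m\}$$
is compact and has the following property. If
$$\Gamma=\{(t,x)\in K;\ \partial_t\psi<0,\ D^2\psi<0\},$$
then no function $\beta\in L^{d+1}(K)$ satisfies}
\begin{equation}\label{abp}
|\partial_t\psi|+|D^2\psi|\leq\beta\,|\nabla\psi|\qquad\mbox{a.e. in }\Gamma .
\end{equation}

\pf Let $M=\|\psi(T)\|_{L^\infty}$, which is finite. Choose the sign of $\psi$, a point $(t_1,x_0)\in Q_T$ and a number $m$ such that $\psi(t_1,x_0)>m>M$. After a translation, $x_0=0$.

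Let $C$ bound $|\A\psi|$ for $t\geq t_1$. Testing the equation for $\psi$ with $(\psi-M-C(T-t))^+$ and using Gronwall's inequality, we find that $\psi\leq M+C(T-t)$ for $t\geq t_1$. So there is $t_2\in(t_1,T)$ with $\psi(t_2,\cdot)\leq m$. By (F2), $\psi$ is uniformly continuous on $[t_1,t_2]\times\R^d$. As it is square integrable, it tends to $0$ at infinity in this strip. Hence $K$ is a compact subset of $[t_1,t_2]\times B_R$ for some $R$.

Write $\psi(t_1,0)=m+5\varepsilon$ and let $0<\delta<\varepsilon/R$. Let $\psi_n$ be mollifications of $\psi$, with $n$ so large that $|\psi_n-\psi|<\varepsilon$ and $|\nabla\psi_n-\nabla\psi|<\delta$ on $[t_1,t_2]\times\overline{B}_R$. Take
$$h\in(m+3\varepsilon,m+4\varepsilon),\qquad \xi\in B_\delta .$$
On this cylinder, $\psi_n-h-\xi\cdot x$ is positive at $(t_1,0)$, and negative for $t=t_2$ and for $|x|=R$. Consider the last time at which its maximum over $\overline{B}_R$ is nonnegative, and a point where this maximum is attained. This is an interior point of the cylinder, and there
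$$\psi_n-x\cdot\nabla\psi_n=h,\qquad\nabla\psi_n=\xi,\qquad\partial_t\psi_n\leq0,\qquad D^2\psi_n\leq0 .$$
The point belongs to $K_\delta=K\cap\{|\nabla\psi|\leq2\delta\}$.

The map $(t,x)\mapsto(\psi_n-x\cdot\nabla\psi_n,\nabla\psi_n)$ has Jacobian $\partial_t\psi_n\det D^2\psi_n$. Let $J(\tau,X)$ be the product of the negative parts of $\tau$ and of the $d$ eigenvalues of $X$. The area formula gives
$$\varepsilon|B_1|\delta^d\leq\int_{K_\delta}J(\partial_t\psi_n,D^2\psi_n)\,dx\,dt .$$
The function $J$ is continuous, $0\leq J(\tau,X)\leq(|\tau|+|X|)^{d+1}$, and $\psi_n\to\psi$ in $W^{2,1}_{d+1}$ near $K$. So the same inequality holds for $\psi$. But $J(\partial_t\psi,D^2\psi)=0$ on $K\setminus\Gamma$. Thus (\ref{abp}) would imply
$$\varepsilon|B_1|\delta^d\leq(2\delta)^{d+1}\int_K|\beta|^{d+1}dx\,dt,$$
which is false for small $\delta$. \done

\section{Existence of saturated hypersurfaces}

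In this section $d\geq2$, and we also assume
\begin{itemize}
\item[\bf (H5)] $\ell=d$ and, for every $(t,x)\in Q_T$, the matrix $f_0(t,x)$ is invertible and $L(t,x,\cdot)$ takes on the unit sphere a constant value greater than $L(t,x,0)$.
\end{itemize}
The coefficients and the thresholds may depend on both $t$ and $x$.

Let $\omega_0(t,x)=L(t,x,v)-L(t,x,0)$ for $|v|=1$. This function is positive and continuous. For $|v|=1$ the vector $L_u(t,x,v)$ is parallel to $v$, and $L_u(t,x,v)\cdot v\geq\omega_0(t,x)$ by convexity. We have $O=\{\nabla\psi\neq0\}$, and (\ref{kkt}) shows that in $O$
\begin{equation}\label{par}
|f_0^T\nabla p|\geq\omega_0,\qquad u=\frac{f_0^T\nabla p}{|f_0^T\nabla p|},\qquad\nabla\psi=\lambda\nabla p,
\end{equation}
where $\lambda$ is continuous and does not vanish.

A \emph{leaf} at time $t$ is a connected component of a level set of the restriction of $p(t,\cdot)$ to $O_t$. By (\ref{par}), a leaf is an embedded $C^1$ hypersurface without boundary, and the players cross it at top speed. We call a leaf $\Sigma$ \emph{saturated} if it is compact and $\rho(t,y)$ is a threshold at $(t,y)$ for $\mathcal{H}^{d-1}$-almost every $y\in\Sigma$.

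\head{Theorem 3.1.} {\it Assume (H1)--(H5) and $d\geq2$. If (\ref{goal}) fails, then there is a set $Z\subset O$ of positive measure, every point of which lies on a saturated leaf. In particular, this is so if $G^0$ is differentiable in $r$ and $p_1\not\equiv p_2$.}

\pf \emph{Step 1: $\psi$ is locally a function of $t$ and $p$.} Near a point of $O$ we may assume that $\partial_dp\neq0$. Write $x=(x',x_d)$. Then
\begin{equation}\label{chart}
(t,x',x_d)\longmapsto(t,x',z),\qquad z=p(t,x),
\end{equation}
maps a neighbourhood of the point homeomorphically onto a box, and is a $C^1$ diffeomorphism for each fixed $t$. By (\ref{par}), $\psi$ does not depend on $x'$ in the new coordinates. So
$$\psi=\Theta(t,p),\qquad\lambda=\Theta_z(t,p),$$
where $\Theta$ and $\Theta_z$ are continuous.

The map $(t,x)\mapsto(t,p(t,x))$ is open in $O$. Hence the germ of $\Theta$ at $(t,p(t,x))$ is determined by the point $(t,x)$. This germ is locally constant along a leaf, and therefore \emph{it is the same at all points of a leaf}.

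The functions $p$, $\psi$, $\lambda$ are continuous, and their weak derivatives $\partial_tp$, $\partial_t\psi$, $\partial_i\lambda$ are locally integrable in $O$. So these derivatives exist classically at almost every point. At such a point, put $z=p(t,x)$ and write
\begin{align*}
\Theta(t+h,z)-\Theta(t,z)={}&\psi(t+h,x)-\psi(t,x)\\
&-\big[\Theta(t+h,p(t+h,x))-\Theta(t+h,z)\big].
\end{align*}
Since $\Theta_z$ is continuous, the classical derivative $\Theta_t(t,z)$ exists and equals $\partial_t\psi-\lambda\partial_tp$. Similarly, the existence of $\partial_d\lambda$ implies that of $\Theta_{zz}(t,z)$, and then $\nabla\lambda=\Theta_{zz}\nabla p$. Set $\alpha=a_{ij}\partial_ip\,\partial_jp$. Outside a Borel null set $N\subset O$ we thus have
\begin{equation}\label{chain}
\partial_t\psi=\Theta_t+\lambda\partial_tp,\qquad D^2\psi=\Theta_{zz}\nabla p\otimes\nabla p+\lambda D^2p,
\end{equation}
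\begin{equation}\label{Apsi}
\A\psi=\Theta_t+\alpha\Theta_{zz}+\lambda\A p .
\end{equation}
The numbers $\psi$, $\lambda$, $\Theta_t$, $\Theta_{zz}$ depend only on the germ, so they are constant on each leaf on which they are defined. By Lemma 2.2 we may enlarge $N$ so that, in $O\setminus N$, $\rho$ is a threshold wherever $\A\psi\neq0$.

\smallskip
\emph{Step 2: the leaves that meet $K$ are compact.} Let $K$ and $\Gamma$ be given by Lemma 2.4. By (\ref{par}) and the compactness of $K$, there are positive constants $c_0,\alpha_0,\alpha_1$ such that
$$|\nabla p|\geq c_0,\qquad\alpha_0\leq\alpha\leq\alpha_1\qquad\mbox{in }K\cap O .$$
Enlarging $N$ again, we also have $|\A p|\leq C_0$ in $(K\cap O)\setminus N$.

Let $\Sigma$ be the leaf through a point $(t,x)\in K\cap O$. Since $\psi$ is constant on it, $\Sigma\subset K_t$. Since $\lambda$ is a nonzero constant on it, $|\nabla\psi|\geq c_0|\lambda|>0$ on $\overline\Sigma$. Hence $\overline\Sigma\subset O_t$. But $\Sigma$ is closed in $O_t$, so it is compact.

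\smallskip
\emph{Step 3: many of these leaves are saturated.} Let $Z$ be the set of points of $(K\cap O)\setminus N$ at which
\begin{equation}\label{Z}
\Theta_t+\alpha_n\Theta_{zz}+C_0|\lambda|<0\qquad\mbox{for both }n=0\mbox{ and }n=1 .
\end{equation}
It is measurable by (\ref{chain}). Suppose that it is null.

By (F3), $D^2\psi=0$ a.e. outside $O$. So almost every point of $\Gamma$ lies in $O\setminus(N\cup Z)$. At such a point (\ref{Z}) fails for some $n$. With $\kappa=\alpha_n/\alpha\in[\alpha_0/\alpha_1,\alpha_1/\alpha_0]$, (\ref{chain}) gives
\begin{align*}
\partial_t\psi+\kappa\,a_{ij}\partial_{ij}\psi&=\Theta_t+\alpha_n\Theta_{zz}+\lambda(\partial_tp+\kappa\,a_{ij}\partial_{ij}p)\\
&\geq-C(1+|\partial_tp|+|D^2p|)\,|\nabla\psi|,
\end{align*}
where we used $|\lambda|\leq|\nabla\psi|/c_0$. On $\Gamma$ the left-hand side is at most $-c(|\partial_t\psi|+|D^2\psi|)$. Since $p\in W^{2,1}_{d+1,loc}$, this contradicts Lemma 2.4. Thus $Z$ has positive measure.

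If a leaf passes through a point of $Z$, then it lies in $K$ and (\ref{Z}) holds on all of it. By (\ref{Apsi}), $\A\psi<0$ at each of its points outside $N$, so $\rho$ is a threshold there.

It remains to discard the leaves that meet $N$ in a set of positive $\mathcal{H}^{d-1}$ measure. Cover $O$ by countably many charts (\ref{chart}); these and their inverses preserve null sets. By Fubini's theorem, the pairs $(t,z)$ corresponding to such leaves lie in a null subset of $\R^2$. Its preimage in $O$ is null, and we remove it from $Z$. \done

\head{Remark.} There is a partial converse. Suppose that, for some $\delta>0$, a weak solution satisfies
$$u\in H_q(t,x,(1+s)f_0^T\nabla p),\qquad\eta+s\in G_r(t,x,\rho)\qquad\mbox{for }|s|\leq\delta$$
in an open set $S\subset Q_T$. Suppose also that $(t,p)$ maps $S$ properly onto an open rectangle $I$, so that $S$ is a shell made of compact level sets. For $\Theta\in C^2_0(I)$, let $\psi=\Theta(t,p)$ in $S$ and $\psi=0$ elsewhere. By (\ref{Apsi}), $(u,\rho,p+\psi,\eta+\A\psi)$ is again a weak solution whenever $\|\Theta\|_{C^2}$ is small among functions with a given compact support.

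\section{Uniqueness of the value function}

In this section we assume
\begin{itemize}
\item[\bf (H6)] $a_{ij}$ and $f_0$ do not depend on $x$. For almost every $t$ there is a countable set $D_t$ which contains the thresholds at $(t,x)$ for almost every $x$.
\end{itemize}
A convex function of one variable has at most countably many corners. So the condition on the thresholds holds whenever $G=G_1(t,r)+G_2(t,x,r)$, with both terms convex in $r$ and $G_2$ differentiable in $r$. The Lagrangian may still depend on $(t,x)$.

\head{Theorem 4.1.} {\it Assume (H1)--(H6) and $d\geq2$. Then any two weak solutions to (\ref{MFG}) satisfy (\ref{goal}). If $G^0$ is differentiable in $r$, then $p_1=p_2$ and $\eta_1=\eta_2$.}

\pf The second assertion follows from the first and Lemma 2.2. Suppose that (\ref{goal}) fails, and let $Z$ be given by Theorem 3.1.

Apply (F3) to $\rho(t,x)-\rho(t,y)$ on the open set $\{(t,x,y);\ x,y\in O_t\}$. For almost every $t$ we obtain
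\begin{equation}\label{two}
\partial_t\rho(t,x)=\partial_t\rho(t,y)\quad\mbox{for a.e. }(x,y)\in O_t\times O_t\mbox{ with }\rho(t,x)=\rho(t,y).
\end{equation}
Fix $s>d$, and fix a time $t$ such that:
\begin{itemize}
\item $Z_t$ has positive measure and $D_t$ is as in (H6);
\item $\rho(t)$ and $p(t)$ belong to $W^{2,s}_{loc}(O_t)$, and hence to $C^1(O_t)$;
\item (\ref{two}) holds, and (\ref{strong}) holds a.e. in $O_t$.
\end{itemize}

For $r\in D_t$ let $E_r=\{x\in O_t;\ \rho(t,x)=r\}$. Applying (F3) twice, we find that $\nabla\rho$ and $D^2\rho$ vanish a.e. in $E_r$. By (\ref{two}), $\partial_t\rho$ is a.e. constant in $E_r$. Since $\rho>0$, (\ref{strong}) provides a number $k_r$ such that
\begin{equation}\label{cmc}
\nabla\rho=0,\qquad\nabla\cdot b=k_r\qquad\mbox{a.e. in }E_r .
\end{equation}

Make the linear change of variables $x=f_0(t)y$. By (\ref{par}),
$$\nabla_x\cdot b=\nabla_y\cdot\frac{\nabla_yp}{|\nabla_yp|}.$$
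Locally, after relabelling the coordinates, the level sets of $p(t)$ are graphs $y_d=g(y',z)$. The gradient of $g$ is the composition of $(-\nabla_{y'}p,1)/\partial_{y_d}p$ with a $C^1$ diffeomorphism, so $g\in W^{2,s}_{loc}$. By Fubini's theorem and the chain rule, for almost every $z$ we have $g(\cdot,z)\in W^{2,s}_{loc}$, and the sum of the principal curvatures of its graph, oriented by $\nabla_yp$, equals $\nabla_x\cdot b$ a.e. For almost every $z$, the level set also meets the countably many exceptional sets in (\ref{cmc}) and (H6) in an $\mathcal{H}^{d-1}$-null set.

Countably many charts suffice, so the levels excluded in this way fill a null subset of $O_t$. Since $Z_t$ has positive measure and each leaf is null, uncountably many saturated leaves remain. Let $\Sigma$ be one of them.

Almost every point of $\Sigma$ lies in some $E_r$. By (\ref{cmc}) and continuity, $\nabla\rho=0$ on $\Sigma$. Since $\Sigma$ is connected, it lies in a single $E_r$. In the variables $y$ it is therefore locally the graph of a $W^{2,s}$ solution to the constant mean curvature equation. Such a solution has a H\"older continuous gradient, so it is smooth by Schauder theory.

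Alexandrov's theorem \cite{Al} states that a compact connected embedded hypersurface of $\R^d$, without boundary and of constant mean curvature, is a sphere; for $d=2$ this is elementary. Hence $k_r\neq0$, and $\Sigma$ is a sphere of radius $(d-1)/|k_r|$.

As $D_t$ is countable, uncountably many of these spheres have the same radius $R$. Being distinct leaves, they are pairwise disjoint. For $d\geq2$, the centres of two disjoint spheres of radius $R$ are more than $2R$ apart. So there are at most countably many of them, a contradiction. \done

When the thresholds do not move, (H5) is not needed. The next theorem covers anisotropic Lagrangians, degenerate control matrices, and the case $L=0$, $H(q)=|q|$.

\head{Theorem 4.2.} {\it Assume (H1)--(H4) and (H6), with $D_t=D$ independent of $t$. Assume that $f_0(t)$ has rank at least two for every $t$. Then the conclusions of Theorem 4.1 hold.}

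\pf Suppose that (\ref{goal}) fails, and let $\Gamma$ be as in Lemma 2.4. By (F3), $f_0^TD^2\psi=0$ a.e. on $\{\theta=0\}$. This is impossible where $D^2\psi<0$, so almost every point of $\Gamma$ lies in $O$.

At a point of $O$, complete $\theta/|\theta|$ to an orthonormal basis of $\R^\ell$ by $e_1,\dots,e_{\ell-1}$. Lemma 2.3 gives
$$\nabla\cdot b=\pm\frac1{|\theta|}\sum_{n=1}^{\ell-1}(D^2\psi\,f_0e_n)\cdot f_0e_n\qquad\mbox{a.e. in }O.$$
By the rank assumption, some $f_0e_n$ is nonzero. Hence $\nabla\cdot b\neq0$ a.e. in $\Gamma$.

On the other hand, for each $r\in D$, the derivatives $\partial_t\rho$, $\nabla\rho$ and $D^2\rho$ vanish a.e. on $O\cap\{\rho=r\}$ by (F3). By (\ref{strong}), $\nabla\cdot b=0$ a.e. on this set. Thus $\rho\notin D$ a.e. in $\Gamma$, and Lemma 2.2 gives $\A\psi=0$ a.e. in $\Gamma$. There we obtain
$$c(|\partial_t\psi|+|D^2\psi|)\leq-\partial_t\psi-a_{ij}\partial_{ij}\psi=b\cdot\nabla\psi\leq C|\nabla\psi|,$$
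which contradicts Lemma 2.4. \done

\head{Remark.} Neither theorem uses strict convexity. Suppose that one of them applies and $G^0$ is differentiable. If $G$ is strictly convex, then the pair $(\rho,p)$ is unique, by the identity in the proof of Lemma 2.2. If instead $L$ is strictly convex in $u$, then $p$ determines $u$ and $\rho$, so (\ref{MFG}) has at most one weak solution. It then has exactly one if the data also satisfy the hypotheses of \cite[Theorem 3.1]{A}.
\medskip

As a consequence, the price at a jump does not depend on how the jump is smoothed.

\head{Corollary 4.3.} {\it Assume the hypotheses of Theorem 4.1 or of Theorem 4.2, and let $G^0$ be differentiable in $r$. Let $G^n$ be convex in $r$ and measurable in $(t,x)$, with $G^n(t,x,\cdot)\to G(t,x,\cdot)$ pointwise for a.e. $(t,x)$. Suppose that
$$|G^n_r(t,x,r)|\leq C|r|+\gamma(t,x)\quad(n\geq1),\qquad|G^0_r(x,r)|\leq C|r|+\gamma_0(x),$$
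with $\gamma\in L^2(Q_T)$ and $\gamma_0\in L^2(\R^d)$. Let $(u_n,\rho_n,p_n,\eta_n)$ be weak solutions to (\ref{MFG}) with $G^n$ in place of $G$. Then (\ref{MFG}) has a weak solution, and the whole sequence $(p_n,\eta_n)$ converges weakly in $\mathcal{W}\times L^2(Q_T)$ to its unique pair $(p,\eta)$.}

\pf The energy estimate bounds $\rho_n$ in $\mathcal{W}$, and hence $\eta_n$ and $p_n(T)$ in $L^2$. Since $|H(t,x,q)|\leq|H(t,x,0)|+|q|$, the energy estimate also bounds $p_n$ in $\mathcal{W}$. So every subsequence has a further subsequence converging weakly (weak * for $u_n$) to some $(u,\rho,p,\eta)$.

By (F1), $\rho_n\to\rho$ locally uniformly in $(0,T]\times\R^d$. By (F2) with $s=2$ and Aubin's compactness theorem, $\nabla p_n\to\nabla p$ in $L^2_{loc}(Q_T)$. We may therefore pass to the limit in both equations and in the initial and terminal conditions. We may also pass to the limit, in the sense of distributions, in
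$$H(t,x,q)-H(t,x,f_0^T\nabla p_n)\geq u_n\cdot(q-f_0^T\nabla p_n),$$
$$G^n(t,x,r)-G^n(t,x,\rho_n)\geq\eta_n(r-\rho_n),$$
for all rational $q$ and $r$. In the second inequality we use dominated convergence and the fact that pointwise convergence of finite convex functions is locally uniform. The limit is thus a weak solution, and its pair $(p,\eta)$ does not depend on the subsequence. \done

\section{Final comments}

Three of our assumptions cannot be dropped: that $d\geq2$, that the thresholds do not depend on $x$, and that $L$ is differentiable in $u$. In the examples, $a_{ij}=\delta_{ij}$, $\ell=d$, $f_0$ is the identity, and $\omega(x)=e^{-|x|^2}$.

\head{Theorem 5.1.} {\it Consider the following three cases:

(i) $d=1$, $L=\frac12\omega|u|^2+V$ and $G=\frac12r^2+(r-r_0)^+$;

(ii) $d\geq2$, $L=\frac12\omega|u|^2+V$ and $G=\frac12r^2+\chi(x)|r-\rho_0(x)|$;

(iii) $d\geq2$, $L=\omega|u|+V$ and $G=\frac12r^2+(r-r_0)^+$.

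\noindent In each case one can choose $T,r_0>0$, a function $0\leq\chi\in C_0^\infty(\R^d)$, a smooth positive probability density $\rho_0$, a smooth exponentially decaying $V(t,x)$, and $G^0$ linear in $r$, so that (\ref{MFG}) has an infinite dimensional family of smooth solutions with the same $(u,\rho)$ and different $p$.}

\pf Write $L=L_0+V$. The set $H_q$ does not depend on $V$. In each case we construct a smooth solution $(u,\rho)$ to the Fokker-Planck equation, smooth exponentially decaying functions $\bar p$ and $\bar\eta$, and a nonempty bounded open radial set $S$. They will satisfy
\begin{equation}\label{ex}
u\in H_q(t,x,\nabla\bar p+\nabla\psi),\qquad\bar\eta+\A\psi\in G_r(t,x,\rho)
\end{equation}
for all $\psi\in C_0^\infty((0,T)\times S)$ that are radial in $x$ and small in $C^2$. We then put
$$V=\A\bar p-L_0(x,u)-\bar\eta,\qquad G^0(x,r)=-\bar p(T,x)\,r .$$
With these data, every $(u,\rho,\bar p+\psi,\bar\eta+\A\psi)$ solves (\ref{MFG}).

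Fix a smooth radial $\chi\geq0$, not identically zero, with compact support in $\{2<|x|<3\}$. In (i) and (ii), $S$ is chosen with closure in $\{\chi>0\}$.

\smallskip
(i) Choose a smooth, even, positive function $R$ with the following properties on $[0,\infty)$:
\begin{itemize}
\item $R>1$ on $[0,2)$, $R=1$ on $[2,3]$, and $R<1$ on $(3,\infty)$;
\item $-R/2\leq R'\leq0$, and $R$ is a multiple of $e^{-x/2}$ for large $x$;
\item $1+R'<R$ on $(3,5]$.
\end{itemize}
On $(3,5]$ one may take $R=1-\varepsilon\exp(x-\frac1{x-3})$ with $\varepsilon$ small. Let $j$ be smooth and odd, with $0\leq j\leq1$ on $[0,\infty)$, $j=1$ on $[1,4]$ and $j=0$ on $[5,\infty)$. Set
$$r_0=\Big(\int_\R R\,dx\Big)^{-1},\qquad\rho=r_0(R-tj'),\qquad u=\frac{j+R'-tj''}{R-tj'} .$$
Then $u\rho-\partial_x\rho=r_0j$, so the Fokker-Planck equation holds with $\rho_0=r_0R$.

For $t=0$ and $x\geq0$, we have $u=1$ on $[2,3]$ and $-\frac12\leq u<1$ elsewhere. The dependence on $t$ is confined to the compact set where $|x|\in[0,1]\cup[4,5]$. So for small $T$ we have $|u|\leq1$ and $\rho>0$, and $\rho-r_0$ has the same sign as $R-1$.

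Let $\zeta$ be smooth and even, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and strictly between $0$ and $1$ on $(2,3)$. Put $\bar\eta=\rho+\zeta$. Since $u$ is odd, there is an even $\bar p$ vanishing at infinity with $\partial_x\bar p=(\omega+\chi)u$. The only element of $H_q(t,x,q)$ is the projection of $q/\omega$ onto $U_0$, and (\ref{ex}) follows.

\smallskip
(ii) Let $\phi$ be smooth and radial, with $\phi=0$ on $B_1$. Let its radial derivative lie in $(0,1]$ for $|x|>1$ and equal $1$ for $|x|\geq2$. Put $\rho=\rho_0=r_0e^{-\phi}$, with $r_0$ the normalizing constant, and $u=-\nabla\phi$. This is a stationary solution to the Fokker-Planck equation. Take $\bar\eta=\rho$, and let $\bar p$ be the radial function vanishing at infinity with $\nabla\bar p=(\omega+\chi)u$. Then (\ref{ex}) holds as in (i).

\smallskip
(iii) Keep $u$, $\rho$ and $r_0$ from (ii), and let $S=B_{1/2}$. Let $0\leq\zeta\leq1$ be smooth and radial, equal to $1$ on $S$ and to $0$ outside $B_1$. Take $\bar\eta=\rho+\zeta/2$, and let $\bar p$ vanish at infinity with $\nabla\bar p=-\omega(1-\zeta)x/|x|$. Now $H_q(t,x,q)$ contains $0$ if $|q|\leq\omega$, and it is the segment from $0$ to $q/\omega$ if $|q|=\omega$. This gives (\ref{ex}). \done

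In (i), two blocks of the crowd travel at top speed and at the threshold density, and the price inside them can be changed without anyone reacting. For $d\geq2$, a closed shell moving outwards at top speed is diluted, so it cannot remain at a fixed threshold.

\head{Remark.} The proofs of Theorems 3.1, 4.1 and 4.2 use (H4) only through the monotonicity of the couplings and the boundedness of $\eta_k$ away from $t=0$. They therefore apply also to a hard constraint, $G=+\infty$ for $r>r_0$, within the class of weak solutions whose running price is bounded. We do not address the existence of such solutions.

\head{Remark.} Two questions remain open. If $G^0$ has corners at levels independent of $x$, then (\ref{goal}) reduces the uniqueness of $p$ to that of the terminal price, which we have not settled. We also do not know whether Theorem 4.1 holds for time-dependent thresholds without the condition on $L$ in (H5).

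\end{document}
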